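# Logarithmic worst-case convergence of the DMulti-MADS list when dominated values are discarded

Claude

*Autonomous unpublished manuscript*

**Abstract**

The DMulti-MADS algorithm maintains a list of non dominated points. This work determines how fast the whole list can become Pareto stationary on smooth unconstrained problems with $m\ge2$ objectives and $n\ge m$ variables. It covers all deterministic and randomized implementations on the standard dyadic mesh that select an incumbent of largest frame size, evaluate a bounded number of points around it, poll along uniformly positive spanning sets, and ignore the objective values of trial points dominated by the list.

For each such implementation, a nonconvex $C^\infty$ problem is constructed on which, almost surely and for all large $N$, the list obtained with $N$ evaluations contains a point with stationarity measure at least $(\log N)^{-1/(m-1)-o(1)}$. This holds even with dense poll directions. The exponent is optimal: one implementation of the class attains it on every smooth problem with a compact level set, at the iterations where the largest frame size reaches a new minimum. At these iterations, a polynomial rate is possible if dominated values may be used.

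**Key words.** Multiobjective optimization, derivative-free optimization, mesh adaptive direct search, worst-case complexity, lower bounds.

## 1 Introduction

The problem under study is

$$MOP:\quad \min_{x\in\mathbb R^n} f(x)=[f_1(x),\ldots,f_m(x)]^\top,\qquad n\ge m\ge2,$$

where $f$ is smooth but only its values are accessible.

Direct multisearch (DMS) [8] addresses such problems by polling around the elements of a list of non dominated points. Its analysis provides one subsequence with a Pareto stationary limit. Bigeon, Le Digabel and Salomon [4] combine this framework with MADS [3] and always poll an element of largest frame size. For the resulting DMulti-MADS algorithm, they prove that every linked sequence in the sense of [14] has a refining subsequence, whose limit is stationary when the refining directions are dense [4, Theorems 5.3 and 5.5]. The guarantee thus moves from one point to a set of points. No rate is given.

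The known rates for related derivative-free methods are polynomial. Custódio, Diouane, Garmanjani and Riccietti [7] bound by $O(\varepsilon^{-2m})$ the number of successful DMS iterations needed to find one $\varepsilon$-stationary point. The closest result is due to Liuzzi and Lucidi [13, Proposition 5]: for a line-search method that explores its whole list at each iteration, only $O(\varepsilon^{-2m})$ lists contain a point that is not $\varepsilon$-stationary.

Both works assume that every direction set achieves a fixed fraction of the best common descent. As noted in [7, Remark 3.1], this can fail because the cone of common descent directions may be very narrow. A polynomial cost for hitting narrow cones at random appears in single-objective nonsmooth optimization [17]. Other limits of single-objective direct search are exhibited in [2, 11].

This work shows that the guarantee of [4] has no polynomial counterpart for the whole list. Let $\Gamma$ be the largest stationarity measure in the list and $N$ the number of evaluations. The implementations considered use the dyadic mesh, a bounded number of local trial points per iteration, and uniformly positive spanning polls. They are called *blind* if they ignore the values of trial points dominated by the list. Three results are proved.

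- For every blind implementation, there is one $C^\infty$ problem on which, almost surely, $\Gamma\ge(\log N)^{-1/(m-1)-o(1)}$ at all late iterations (Theorem 5.1). On problems with uniformly bounded derivatives, removing a point with stationarity measure at least $\varepsilon$ can take $\exp(c\,\varepsilon^{-(m-1)})$ evaluations (Theorem 5.2).
- One blind implementation achieves $\Gamma\le(\log N)^{-1/(m-1)+o(1)}$ on every smooth problem with a compact level set, whenever the largest frame size reaches a new minimum (Theorem 6.1).
- On the same problems and at the same iterations, the best point of the list always has a polynomial rate. So does the whole list for an implementation that is not blind (Theorem 6.2).

The lower bound comes from the selection rule of [4]. Under this rule, an old point is polled once per frame size, while the cost of completing a frame size can grow geometrically. A narrow descent cone alone does not give the result, since poll points that miss the cone may still enter the list and have descendants that dominate the old point. The construction blocks this route by placing the value of the point at a corner of another local Pareto front.

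Sections 2 and 3 fix the notation and the class of implementations. Section 4 builds the problems, and Section 5 analyzes the algorithm on them. Section 6 proves the upper bounds, and Section 7 concludes.

## 2 Pareto dominance and Pareto stationarity

Inequalities between vectors are componentwise, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1=(1,\ldots,1)^\top\in\mathbb R^m$, and $p=m-1$. A point $x$ *weakly dominates* $x'$ if $f(x)\le f(x')$. It *dominates* $x'$ if in addition $f(x)\ne f(x')$.

**Definition 2.1** ([10, 13]). The stationarity measures of a point $x$ and of a finite list $L$ are

$$\mu(x)=-\min_{\|d\|\le1}\ \max_{1\le i\le m}\nabla f_i(x)^\top d,\qquad \Gamma(L)=\max_{x\in L}\mu(x).$$

One has $\mu(x)\ge0$, with equality exactly at Pareto stationary points. Throughout, the starting point is $x^0=0$.

**Assumption 2.1.** *Each $f_i$ has a Lipschitz continuous gradient, and the level set $\bigcup_i\{x:f_i(x)\le f_i(x^0)\}$ is compact.*

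## 3 The DMulti-MADS algorithm and its implementations

This section recalls Algorithms 2 and 3 of [4], with the parameters $D=[I_n,-I_n]$, $\tau=1/2$ and $\Delta^0=1$ used in all that follows.

Each point of the list $L^k$ carries a frame size, and $L^0$ consists of $x^0$ with frame size 1. Iteration $k$ has four steps.

1. An incumbent $x^k\in L^k$ with largest frame size $\Delta^k$ is selected. The mesh size is $\delta^k=\min\{\Delta^k,(\Delta^k)^2\}$.
2. The search and the poll evaluate trial points $x^k+v$, with *steps* $v\in\delta^k\mathbb Z^n$. The iteration is successful if one of them dominates $x^k$.
3. Non dominated trial points are inserted one at a time, and the points they dominate are removed. A new point receives the frame size $2\Delta^k$ if it dominates a point of the current list or strictly improves the best value of an objective. Otherwise it receives $\Delta^k$.
4. If the iteration is unsuccessful, the frame size of $x^k$ is halved.

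A point already in the list is not inserted again. A different point with the same value as a list point is inserted in [4]; the proofs also hold if such ties are refused. In both cases, every evaluated point is weakly dominated by an element of every later list.

Let $N_k$ be the number of evaluations made before iteration $k$. All results hold whether or not repeated evaluations are counted.

**Definition 3.1.** An implementation is *admissible* if there are constants $r$ and $0<\kappa\le1\le b$ such that, on every blackbox:

- **(A1)** each iteration evaluates at most $r$ trial points, all with $\|v\|\le b\Delta^k$;
- **(A2)** at each unsuccessful iteration and for each unit vector $e$, some evaluated step satisfies $e^\top v\ge\kappa\Delta^k$.

A trial point of iteration $k$ is *rejected* if an element of $L^k$ dominates it. Rejected points have no effect on the success of the iteration or on the list.

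**Definition 3.2.** An implementation is *blind* if each of its decisions is a measurable function of a random seed, the points evaluated so far, the knowledge of which ones were rejected, and the values of $f$ at the others.

Coordinate, OrthoMADS [1] and random orthogonal polls satisfy both definitions, with complete or opportunistic evaluation. So do the spacing criterion of [4, Algorithm 4] and the speculative search of [4, Section 6.3]. Models fitted to the whole cache are not blind.

## 4 A family of smooth problems

The problems are assembled from two local models. The center of a *trap* is not stationary, but its descent cone is narrow. A *shield* is a local Pareto front with a corner at the value of that center.

### 4.1 Shields and traps

Let $H=\{t\in\mathbb R^m:\mathbf 1^\top t=0\}$ and $\beta=1/(2m)$, and set

$$\psi(t)=t-\beta\|t\|\mathbf 1,\qquad t\in H.$$

Note that $\|\psi(t)-\psi(t')\|_\infty\le2\|t-t'\|$.

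**Lemma 4.1.** *If $t,t'\in H$ and $\psi(t')\le\psi(t)$, then $t'=t$.*

*Proof.* A vector of $H$ with largest component $a$ lies in the simplex with vertices $a(\mathbf 1-me_i)$, so its norm is at most $ma$. Hence some component of $\psi(t')-\psi(t)$ is at least $(1/m-\beta)\|t'-t\|$. □

Fix a linear map $A:\mathbb R^n\to H$ such that $AA^\top$ is the identity on $H$ and $A$ is injective on $\mathbb Q^n$. Any map with the first property acquires the second after composition with almost any rotation. Fix also $u_0\in H\setminus A\mathbb Q^n$ with $\|u_0\|\le1/4$, and a unit vector $\omega\in\ker A$, which exists because $n>p$.

Define the injective map $\varphi:H\to H$ by $\varphi(0)=0$ and $\varphi(u)=\exp(-1/\|u\|)\,u/\|u\|$. For $\varepsilon\in(0,1]$ and an orthogonal matrix $U$, the shield and the trap are

$$S(z)=\psi\big(\varphi(Az-u_0)\big),\qquad P_{\varepsilon,U}(z)=\frac1{200}\Big(AUz+\big(\varepsilon\,\omega^\top Uz+\|z\|^2\big)\mathbf 1\Big).$$

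Both maps are $C^\infty$, since $\varphi$ and $\|\varphi\|$ are. Their components lie in $[-2,2]$ when $\|z\|\le2$.

The next lemma states that a well sampled shield dominates the trap outside a narrow cone.

**Lemma 4.2.** *There is $\ell_0=\ell_0(m)$ such that the following holds for $\ell\ge\ell_0$. Let $Y\subset\mathbb R^n$ contain a point within distance $2^{-\ell/2}$ of each point of the ball $\{\|z\|\le1/2\}$. If $4^{-\ell-1}\le\|z\|\le2$ and*

$$\beta\|AUz\|\ge2\varepsilon\|z\|,\tag{1}$$

*then $S(z')<P_{\varepsilon,U}(z)$ for some $z'\in Y$.*

*Proof.* Let $t=AUz/200$. By (1),

$$P_{\varepsilon,U}(z)\ge\psi(t)+\Big(\frac\beta2\|t\|+\frac{16^{-\ell-1}}{200}\Big)\mathbf 1.\tag{2}$$

Since $\|t\|\le1/100<\exp(-4)$, one has $t=\varphi(u)$ with $\|u\|\le1/4$. Put $d=2^{-\ell/2}$ and take $z'\in Y$ within distance $d$ of $A^\top(u+u_0)$. Then $u'=Az'-u_0$ satisfies $\|u'-u\|\le d$.

If $\|u\|<d^{1/3}$, both $\varphi(u)$ and $\varphi(u')$ have norm at most $\exp(-d^{-1/3}/2)$.

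Otherwise, for small $d$, every $y$ on the segment $[u,u']$ satisfies $\|u\|/2\le\|y\|\le1$ and

$$1/\|y\|\ge1/\|u\|-d/\|u\|^2\ge1/\|u\|-\log2.$$

The derivative of $\varphi$ at $y$ therefore has norm $\exp(-1/\|y\|)/\|y\|^2\le8d^{-2/3}\|t\|$.

In both cases,

$$\|S(z')-\psi(t)\|_\infty\le16\,d^{1/3}\|t\|+4\exp(-d^{-1/3}/2).$$

For large $\ell$, this is strictly less than the margin in (2). □

### 4.2 Placement in the decision space

Copies of the two models are placed at all the points that a poll around the origin can reach with certain frame sizes. Given the constants of Definition 3.1, fix an integer $s\ge\max\{\ell_0,8\}$ with $2^s\ge(16b/\kappa)^2$. For $i\ge1$, set

$$\eta_i=2^{-si},\qquad Z_i=\{c\in\eta_i^2\mathbb Z^n:\kappa\eta_i\le\|c\|\le b\eta_i\},\qquad \rho_i=\begin{cases}\eta_i^{12}&i\text{ odd},\\ \eta_i^{50}&i\text{ even}.\end{cases}$$

The elements of $Z_i$ are called *sites*, and $|Z_i|\le(3b/\eta_i)^n$. The *basin* of $c\in Z_i$ is the closed ball of center $c$ and radius $2\rho_i$. A point $x$ of this basin has the *local coordinate* $z=(x-c)/\rho_i$. It is a *core* point if $\|z\|\le1$, and it is *off-center* if $z\ne0$. *Stage* $j$ consists of the shield basins around $Z_{2j-1}$ and the trap basins around $Z_{2j}$.

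Two sites of $Z_i$ are at least $\eta_i^2$ apart. A site of $Z_i$ is at distance at least $\kappa\eta_i-b\eta_{i+1}\ge\eta_i^2$ from the origin and from all sites of larger index. Consequently,

$$\text{a basin of index } i \text{ is at distance at least } \eta_i^2/2 \text{ from the origin and from every other basin.}\tag{3}$$

Its points also satisfy $\eta_{i+1}\le\|x\|\le\eta_i^{1/2}$.

### 4.3 The objective function

Let $g$ be a $C^\infty$ function, positive outside the origin, with $g(0)=0$, $g(x)=2^{-(\log_2\|x\|)^2}$ for $0<\|x\|\le1/2$, and $g(x)=1$ for $\|x\|\ge1$. All its derivatives vanish at the origin. Let $\chi:\mathbb R^n\to[0,1]$ be $C^\infty$, equal to 1 on $\{\|z\|\le1\}$ and supported in $\{\|z\|<2\}$. Set

$$a_j=2^{-s^2(2j+2)^2},\qquad w=4e_1-4e_2\in\mathbb R^m.$$

The parameters of the family are numbers $\varepsilon_j\in(0,1]$ and orthogonal matrices $U_j$, for $j\ge1$. On the basins of stage $j$, define

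$$F(x)=\begin{cases}a_j\big(w+S(z)\big)&\text{in a shield basin},\\ a_j\big(w+P_{\varepsilon_j,U_j}(z)\big)&\text{in a trap basin}.\end{cases}$$

The objective function is

$$f(x)=\begin{cases}\chi(z)F(x)+(1-\chi(z))\,g(x)\mathbf 1&\text{in a basin},\\ g(x)\mathbf 1&\text{elsewhere}.\end{cases}$$

**Lemma 4.3.** *The function $f$ has the following properties.*

1. *It is $C^\infty$, and each of its $C^q$ norms is bounded independently of the $\varepsilon_j$ and $U_j$.*
2. *In each basin $f\ge F$, with equality on the core.*
3. *No point dominates the origin, and the origin dominates every other point outside the basins. The level set is a compact subset of the unit ball.*
4. *If $x$ is in a basin of stage $j$ and $f(x')\le F(x)$, then $x'$ is in a basin of stage $j$.*
5. *Every $c\in Z_{2j}$ satisfies $\mu(c)\ge a_j\varepsilon_j$.*

*Proof.* The difference $f-g\mathbf 1$ is a sum of terms $\chi(z)(F-g\mathbf 1)$ with disjoint supports, finitely many for each index $i$. On a basin of index $i$, the number $a_j$ and each derivative of $g$ are $O(\eta_i^M)$ for every $M$. Each differentiation costs at most a factor $O(\eta_i^{-50})$. The $C^q$ norms of the terms thus tend to zero, uniformly in the parameters. This proves 1.

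On stage $j$, one has $g\ge2^{-s^2(2j+1)^2}>6a_j$ and $F\le6a_j\mathbf 1$, which gives 2. Moreover,

$$2a_j\le F_1\le6a_j,\qquad -6a_j\le F_2\le-2a_j.$$

So $f_1>0$ outside the origin, while $f(0)=0$. Together with the positivity of $g$, this gives 3.

For 4, note that $3a_{j+1}<a_j$. A point $x'$ of an earlier stage has $f_1(x')>6a_j$. A point of a later stage, or outside the basins, has $f_2(x')>-2a_j$.

Finally, at $c\in Z_{2j}$, every objective has derivative $-a_j\varepsilon_j/(200\rho_{2j})\le-a_j\varepsilon_j$ along the unit vector $-U_j^\top\omega$. This proves 5. □

In particular, $f$ satisfies Assumption 2.1 above and Assumption 5.1 of [4].

## 5 Convergence analysis of DMulti-MADS on these problems

An admissible implementation is fixed in this section. The orientation of each trap is hidden by a random rotation, a classical device for oracle lower bounds (see [15] for the general framework).

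### 5.1 Preliminaries

**Definition 5.1.** An iteration has *level* $\ell$ if $\Delta^k=2^{-\ell}$. For $\ell\ge0$, let $T_\ell$ be the first $k$ such that all frame sizes in $L^k$ are less than $2^{-\ell}$. Set $T_{-1}=0$.

The $T_\ell$ are the iterations at which the largest frame size reaches a new minimum. The next lemma is a quantitative form of [4, Theorem 5.1]. It does not require continuity.

**Lemma 5.1.** *Suppose that all points not dominated by $x^0$ have norm at most $R$. Then, for $\ell\ge0$:*

1. *all points evaluated before iteration $T_\ell$ belong to $4^{-\ell}\mathbb Z^n$;*
2. *every point of $L^{T_\ell}$ has been the incumbent of an unsuccessful iteration of level $\ell$;*
3. *$T_\ell\le C(\ell+1)4^{n\ell}$, where $C$ depends only on $n$ and $R$.*

*Proof.* Before $T_\ell$, the frame size $\Delta^k$ is a power of 2 and is at least $2^{-\ell}$. So $\delta^k$ is a multiple of $4^{-\ell}$, which gives 1. Each point enters with a frame size at least $2^{-\ell}$, which changes only in Step 4. This gives 2.

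A removed point remains dominated, so each point is inserted at most once. An insertion requires $\delta^k\le2R$, so frame sizes never exceed $2\max\{1,2R\}$. Each iteration removes its incumbent or halves its frame size. Each of the $O(4^{n\ell})$ possible incumbents is therefore selected $O(\ell+1)$ times. □

### 5.2 A run with hidden traps

Fix a stage $j$. Let $f^{(j)}$ equal $\mathbf 1$ at the off-center points of the trap basins of stage $j$, and equal $f$ elsewhere. The modified points are dominated by the origin, and $f^{(j)}$ does not depend on $U_j$.

The next two lemmas describe the run on $f^{(j)}$, for any seed. In this run, the origin stays in the list and all other list points lie in basins.

**Lemma 5.2.** *If a trial point is an off-center point of a basin, then the incumbent belongs to the same basin.*

*Proof.* Assume the statement for all iterations before $k$.

Consider an off-center list point in a basin of index $i$. It was inserted by a nonzero step of length at most $4\rho_i$. The mesh size was then at most $4\rho_i<1$, so the frame size of the point is at most $4\sqrt{\rho_i}\le4\eta_i^6$. Its steps have length at most $4b\eta_i^6<\eta_i^2/2$. By (3), they reach no other basin. This settles the case of an off-center incumbent.

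Call the origin and the sites *nodes*. By the induction hypothesis, an off-center point can be in the list only after the center of its basin has been inserted. Together with the previous paragraph, this shows that sites are inserted only from incumbents that are nodes.

Now let $x^k$ be a node, with $T_{\ell-1}\le k<T_\ell$. At iteration $T_{\ell-1}$, all frame sizes are at most $2^{-\ell}$. Afterwards, the largest frame size of a node increases only when a site is inserted with a doubled frame size.

Such an insertion occurs at most once for each $Z_i$. Indeed, the sites of $Z_i$ share one value. Once that value has been in the list, another point with the same value can neither dominate a list point nor strictly improve an objective.

Moreover, a site of $Z_i$ evaluated before $T_\ell$ is a nonzero point of $4^{-\ell}\mathbb Z^n$. Hence $4^{-\ell}\le\eta_i^{1/2}$, that is, $i\le4\ell/s\le\ell/2$. There are thus at most $\ell/2$ doublings, and $\Delta^k\le2^{-\ell/2}$.

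Suppose that a trial point falls in a basin of index $i$ that does not contain $x^k$. By (3), $2^{\ell/2}\le2b\eta_i^{-2}\le\eta_i^{-5/2}$, so $\ell\le5si$. The trial point and the center of the basin then both belong to $\eta_i^{10}\mathbb Z^n$. Since $2\rho_i<\eta_i^{10}$, they coincide. □

**Lemma 5.3.** *In the run on $f^{(j)}$:*

1. *the trap sites and the core shield points of stage $j$ are never removed from the list;*
2. *$L^k$ contains a site of $Z_{2j}$ for all $k\ge T_{2sj}$;*
3. *for $\ell\ge48sj$, every $z^*$ with $\|z^*\|\le1/2$ is within distance $2^{-\ell/2}$ of the local coordinate of a core shield point of stage $j$ in $L^{T_\ell}$. In particular, $|L^{T_\ell}|\ge2^{\ell/2-1}$.*

*Proof.* Let $x$ be an evaluated trap site or core shield point of stage $j$, and let $x'$ be an evaluated point that weakly dominates it. By Lemma 4.3(4), $x'$ is in stage $j$. It is not an off-center trap point, since these have value $\mathbf 1$. Therefore

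$$a_j\big(w+\psi(t')\big)\le f^{(j)}(x')\le f^{(j)}(x)=a_j\big(w+\psi(t)\big),$$

where $t=0$ for a trap site and $t=\varphi(Az-u_0)$ for a shield point, and likewise for $t'$. Lemma 4.1 gives $t=t'$.

Evaluated points have rational local coordinates. By the choice of $A$ and $u_0$, the points $x$ and $x'$ are thus of the same kind, and they have the same local coordinate and the same value. This proves 1. It also shows that, once $x$ is evaluated, all later lists contain a point of the same kind and local coordinate.

By Lemma 5.1(2), the origin is polled unsuccessfully with frame size $\eta_i$ before $T_{si}$. By (A1) and (A2), that iteration evaluates a site of $Z_i$. Taking $i=2j$ proves 2. Taking $i=2j-1$ shows that the shield coordinate $z=0$ is represented in $L^{T_\ell}$ for $\ell\ge48sj$.

For 3, take the core shield point of stage $j$ in $L^{T_\ell}$ whose local coordinate $z$ is closest to $z^*$. Then $d=\|z-z^*\|\le1/2$. Write $\Delta=2^{-\ell}$ and $\rho=\rho_{2j-1}$. By Lemma 5.1(2) and (A2), some step $v$ evaluated from this point satisfies

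$$\|z+v/\rho-z^*\|^2\le d^2-2\kappa d\Delta/\rho+b^2\Delta^2/\rho^2.$$

If $d>b^2\Delta/(2\kappa\rho)$, then $z+v/\rho$ is a core coordinate closer to $z^*$. It is represented in $L^{T_\ell}$, a contradiction. Hence

$$d\le2^s\,2^{-\ell}\,2^{12s(2j-1)}\le2^{-\ell/2}.$$

Covering a diameter of the ball gives the bound on $|L^{T_\ell}|$. □

A blind implementation needs many levels to distinguish $f$ from $f^{(j)}$.

**Lemma 5.4.** *Let the implementation be blind. Fix the seed, an integer $K\ge1$, and all parameters except $U_j$. If $U_j$ is uniformly distributed on the orthogonal group, then the runs on $f$ and $f^{(j)}$ have the same trial points before $T_K$ and the same lists up to $T_K$, except with probability at most*

$$C_1\,r\,|Z_{2j}|\,K\,\varepsilon_j^{\,p},$$

*where $C_1$ depends only on $n$ and $m$.*

*Proof.* Consider the run on $f^{(j)}$, which does not depend on $U_j$. Let $E$ be the set of its trial points before $T_K$ that are off-center in a trap basin of stage $j$.

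No point of $E$ enters the list. By Lemma 5.2, each one is therefore generated from the center of its basin. The iteration that generates it is unsuccessful by Lemma 5.3(1). Its level lies in $\{1,\ldots,K\}$, because its mesh size is at most $2\rho_{2j}<1$. Each site has at most $K$ such iterations, so $|E|\le r|Z_{2j}|K$.

For a fixed $z\ne0$, the vector $U_jz/\|z\|$ is uniform on the unit sphere. Its projection on a subspace of dimension $p<n$ has a density that is bounded near zero. So (1), with $\varepsilon=\varepsilon_j$ and $U=U_j$, fails with probability at most $C_1\varepsilon_j^p$. Outside an event of the announced probability, (1) holds for the local coordinates of all points of $E$. Assume this from now on.

Let $x\in E$ be generated at an iteration $k$ with $T_\ell\le k<T_{\ell+1}$. The points $x$ and $x^k$ are distinct and belong to $4^{-\ell-1}\mathbb Z^n$. Hence

$$4^{-\ell-1}\le\|x-x^k\|\le2\rho_{2j}=2^{1-100sj}.$$

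It follows that $\ell\ge48sj\ge\ell_0$, and that the local coordinate $z$ of $x$ satisfies $\|z\|\ge4^{-\ell-1}$. Lemmas 4.2 and 5.3 provide a core shield point $x'\in L^{T_\ell}$, still present in $L^k$, with

$$f(x')<F(x)\le f(x).$$

So the list $L^k$ rejects $x$ under $f$, as it does under $f^{(j)}$. At all other trial points before $T_K$, the two functions agree. By induction on the evaluations, a blind implementation receives the same information and takes the same decisions in both runs. □

### 5.3 Lower bounds

The first result concerns a single problem and all late iterations.

**Theorem 5.1.** *Let $n\ge m\ge2$, and fix a blind admissible implementation. There is a bounded $C^\infty$ function $f$ satisfying Assumption 2.1 such that, for almost every seed,*

$$\lim_{k\to\infty}(\log N_k)^\alpha\,\Gamma(L^k)=+\infty\qquad\text{for every }\alpha>\frac1{m-1}.$$

*Proof.* Take $\varepsilon_j=2^{-j^3}$ and $K_j=2^{pj^3-j^2}$. Draw the $U_j$ uniformly, independently of each other and of the seed. With $K=K_j$, the exceptional probability in Lemma 5.4 is at most $C_1r(3b)^n2^{2snj-j^2}$, which is summable.

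By the Borel–Cantelli lemma and Fubini's theorem, the $U_j$ can be fixed so that the following holds for almost every seed: for all large $j$, the runs on $f$ and $f^{(j)}$ agree up to $T_{K_j}$.

Fix such a seed and let $k$ be large. Define $\ell$ and $j$ by $T_\ell\le k<T_{\ell+1}$ and $K_{j-1}\le\ell<K_j$. Both tend to infinity with $k$, and eventually $\ell\ge48sj$. Since $k<T_{K_j}$, Lemma 5.3 applies to the run on $f$ up to iteration $k$. With Lemma 4.3(5), it gives

$$\Gamma(L^k)\ge a_j\varepsilon_j=2^{-j^3-O(j^2)},\qquad N_k\ge2^{\ell/2-1}.$$

As $\log_2\ell=pj^3+O(j^2)$, the first bound reads $\Gamma(L^k)\ge\ell^{-1/p-o(1)}$. The second reads $\ell\le2\log_2N_k+2$. The result follows. □

The second result expresses the same obstruction in terms of a tolerance.

**Theorem 5.2.** *Let $n\ge m\ge2$, and fix a blind admissible implementation. There are positive constants $c$, $\bar\varepsilon$, $k_0$ and $M_0,M_1,\ldots$ with the following property. For each $\varepsilon\in(0,\bar\varepsilon]$, there is a $C^\infty$ function $f$, with $\|f\|_{C^q}\le M_q$ for all $q$ and with level set in the unit ball, such that, with probability at least $9/10$, a point $x$ with $\mu(x)\ge\varepsilon$ enters the list within $k_0$ iterations and stays there until at least*

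$$\exp\big(c\,\varepsilon^{-(m-1)}\big)$$

*evaluations have been made.*

*Proof.* Take $\varepsilon_1=\varepsilon/a_1$, and fix the parameters of the later stages arbitrarily. Let $K$ be the largest integer with $C_1r|Z_2|K\varepsilon_1^p\le1/10$. For small $\varepsilon$, one has $\varepsilon_1\le1$ and $K\ge48s$, and $K$ is of order $\varepsilon^{-p}$.

By Lemma 5.4 and Fubini's theorem, some $U_1$ makes the runs on $f$ and $f^{(1)}$ agree up to $T_K$ with probability at least $9/10$ over the seed. In that event, Lemma 5.3 shows that a site of $Z_2$ stays in the list from $T_{2s}$ to $T_K$, and that $N_{T_K}\ge2^{K/2-1}$.

This site has $\mu\ge\varepsilon$. Lemma 5.1 bounds $T_{2s}$ by a constant, and Lemma 4.3 gives the bounds on $f$. □

These theorems allow dense poll directions and do not contradict [4, Theorem 5.5]. Each trap may eventually be left, while the traps of later stages remain in the list.

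## 6 Optimality of the lower bound

This section shows that the exponent $1/(m-1)$ cannot be improved and that blindness cannot be dropped. The letter $C$ denotes constants that may depend on $f$ but not on the level.

### 6.1 A blind implementation with the optimal exponent

The implementation combines two tests. A point whose recent ancestors have hardly moved is tested by directions attached to the levels, as in [1, 3]. A point reached by $n$ short steps is tested by a simplex gradient direction [9] computed from these steps. The steps are kept linearly independent for this purpose, as in sequential secant methods [16].

The directions of the first test come from a standard covering argument. For $h=(h_1,\ldots,h_m)\in(\mathbb R^n)^m$, write $\mu[h]=-\min_{\|d\|\le1}\max_ih_i^\top d$.

**Lemma 6.1.** *There are unit vectors $\xi_1,\xi_2,\ldots$ and a constant $C_0$ such that the following holds for all large $\ell$, with $\sigma_\ell=(C_0\log\ell/\ell)^{1/p}$. If $\max_i\|h_i\|\le1$ and $\mu[h]\ge\sigma_\ell$, then*

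$$\max_ih_i^\top\xi_\lambda\le-\sigma_\ell/4\quad\text{for some integer }\lambda\in(\ell/2,\ell].$$

*Proof.* Draw the $\xi_\lambda$ independently and uniformly on the unit sphere, and write $\sigma=\sigma_\ell\le1$.

Fix $h$ as in the statement, and an $m$-dimensional subspace $V$ containing all $h_i$. There is a unit vector $d\in V$ with $h_i^\top d\le-\sigma$ for all $i$. With probability at least $c_0\sigma^p$, where $c_0=c_0(n,m)>0$, the projection $\pi$ of $\xi_\lambda$ on $V$ satisfies $\|\pi\|\ge1/2$ and $\big\|\pi/\|\pi\|-d\big\|\le\sigma/4$. In that case $\max_ih_i^\top\xi_\lambda\le-3\sigma/8$.

The set of all such $h$ contains a $\sigma/8$-net for the norm $\max_i\|h_i\|$ with at most $(17/\sigma)^{nm}$ elements. So the statement fails at $\ell$ with probability at most $(17/\sigma)^{nm}\exp(-c_0\sigma^p\ell/2)$. This is summable when $C_0$ is large, and the Borel–Cantelli lemma applies. □

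Fix such a sequence. Let $\theta_\lambda=2^{-\lambda/(4n)}$, and choose $\lambda_0\ge1$ such that $2\sqrt n\,2^{-\lambda}\le\theta_\lambda\le1/(4\sqrt n)$ for all $\lambda\ge\lambda_0$.

The *parent* of a list point is the incumbent of the iteration that inserted it. For a list point $x$, let $x_0=x,x_1,x_2,\ldots$ be the chain of successive parents, and let $v_q=x_{q-1}-x_q$.

The implementation has no search step and selects the oldest point of largest frame size. At a level $\lambda<\lambda_0$, it polls the steps $\pm\Delta e_i$, where $\Delta=2^{-\lambda}$. At a level $\lambda\ge\lambda_0$ with incumbent $x$, it proceeds as follows.

1. Choose a unit vector $\nu$ orthogonal to those of $v_1,\ldots,v_{n-1}$ that exist.
2. If $v_1,\ldots,v_n$ exist and are linearly independent, define $\hat J$ by $\hat Jv_q=f(x_{q-1})-f(x_q)$ for $q\le n$. Let $\hat d$ minimize $\max_i(\hat Jd)_i$ over the unit ball. Otherwise set $\hat d=0$.
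3. For each $u\in\{\pm e_1,\ldots,\pm e_n,\xi_\lambda,\hat d\}$, poll a step $v\in\Delta^2\mathbb Z^n$ nearest to $\frac\Delta2(u\pm\theta_\lambda\nu)$, where the sign satisfies $\pm u^\top\nu\ge0$.

The rounding error is at most $\sqrt n\Delta^2/2$, so

$$\|2v/\Delta-u\|\le2\theta_\lambda,\qquad|v^\top\nu|\ge\theta_\lambda\Delta/4,\qquad\|v\|\le\Delta.\tag{4}$$

The implementation is thus admissible, with $r=2n+2$, $b=1$ and $\kappa=1/(4\sqrt n)$. It is deterministic. It is also blind, since it uses only the values of points that have been in the list.

**Theorem 6.1.** *Let $n\ge m\ge2$ and let Assumption 2.1 hold. Along the iterations $k=T_\ell$, the above implementation satisfies*

$$\Gamma(L^k)=O\left(\Big(\frac{\log\log N_k}{\log N_k}\Big)^{1/(m-1)}\right).$$

*Proof.* Let $G>0$ bound the gradient norms on the level set. At an unsuccessful iteration of level $\lambda\ge\lambda_0$ with incumbent $y$, each step fails to decrease some objective. Taylor's formula and (4) give

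$$\max_i\nabla f_i(y)^\top u\ge-C\theta_\lambda\tag{5}$$

for each $u$ of Step 3.

Let $\ell$ be large and $x\in L^{T_\ell}$. All steps in its chain of parents were generated at levels at most $\ell$.

*Case 1: the steps $v_1,\ldots,v_n$ exist and were all generated at levels above $\ell/2$.*

By (4), the vector $v_q/\|v_q\|$ is at distance at least $\theta_\ell/4$ from the span of $v_{q+1},\ldots,v_n$. The matrix $W$ with these unit columns thus has $|\det W|\ge(\theta_\ell/4)^n$, and $\|W^{-1}\|\le C2^{\ell/4}$.

The points $x_0,\ldots,x_n$ are within distance $n2^{-\ell/2}$ of $x$. If $J$ is the Jacobian of $f$ at $x$, then $\|(\hat J-J)W\|\le C2^{-\ell/2}$, so $\|\hat J-J\|\le C2^{-\ell/4}$. Consequently,

$$\max_i\nabla f_i(x)^\top\hat d\le-\mu(x)+C2^{-\ell/4}.$$

By Lemma 5.1(2), inequality (5) holds with $y=x$, $\lambda=\ell$ and $u=\hat d$. Hence $\mu(x)\le C\theta_\ell$.

*Case 2: otherwise.*

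Let $q<n$ be the least index such that $x_q$ is the starting point or was generated at a level at most $\ell/2$. Then $x_0,\ldots,x_q$ are within distance $n2^{-\ell/2}$ of $x$.

Follow the frame size along this chain, from the insertion of $x_q$ until iteration $T_\ell$. It starts at $2^{-\ell/2}$ or more and ends below $2^{-\ell}$. It does not decrease from an incumbent to a child of that iteration, and otherwise changes only by halving at unsuccessful iterations. So each level $\lambda\in(\ell/2,\ell]$ has an unsuccessful iteration whose incumbent is among $x_0,\ldots,x_q$. By (5) and the Lipschitz continuity of the gradients,

$$\max_i\nabla f_i(x)^\top\xi_\lambda\ge-C2^{-\ell/(8n)}\qquad\text{for all integers }\lambda\in(\ell/2,\ell].$$

For large $\ell$, the right-hand side exceeds $-G\sigma_\ell/4$. Lemma 6.1, applied to $h_i=\nabla f_i(x)/G$, gives $\mu(x)<G\sigma_\ell$.

The two cases yield $\Gamma(L^{T_\ell})\le G\sigma_\ell$ for large $\ell$. Lemma 5.1(3) gives $\log N_{T_\ell}\le C\ell$. Finally $N_{T_\ell}\to\infty$, since arbitrarily short nonzero steps are evaluated. The result follows. □

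### 6.2 Polynomial rates

The last result uses two familiar arguments: the gradient bound at unsuccessful polls [12], and a common descent direction built from finite differences [6]. It shows that the logarithmic rate requires both the whole list and blindness.

**Theorem 6.2.** *Let Assumption 2.1 hold, and let $k=T_\ell$.*

1. *Every admissible implementation satisfies $\min_{x\in L^k}\mu(x)=O\big(N_k^{-1/(2n+1)}\big)$.*
2. *There is an admissible implementation, not blind, with $r=2n+1$ and $\Gamma(L^k)=O\big(N_k^{-1/(2n+1)}\big)$.*

*Proof.* By Lemma 5.1(3), it suffices to prove bounds of order $\Delta=2^{-\ell}$.

Let $x$ minimize the mean $\bar f$ of the objectives over $L^k$. It then minimizes $\bar f$ over all evaluated points. Lemma 5.1(2), (A1) and (A2) give $\kappa\Delta\|\nabla\bar f(x)\|\le C\Delta^2$. Since $\mu(x)\le\|\nabla\bar f(x)\|$, this proves 1.

For 2, poll the coordinate steps, form the forward-difference Jacobian $\hat J$, and let $\hat d$ minimize $\max_i(\hat Jd)_i$ over the unit ball. Then poll a mesh step $v$ nearest to half the frame size times $\hat d$. At level $\ell$, both $\|\hat J-J\|$ and $\|2v/\Delta-\hat d\|$ are at most $C\Delta$. Hence

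$$\max_i\big(f_i(x+v)-f_i(x)\big)\le\tfrac\Delta2\big(-\mu(x)+C\Delta\big).$$

An unsuccessful iteration therefore forces $\mu(x)\le C\Delta$. By Lemma 5.1(2), this applies to every point of $L^k$. □

## 7 Conclusion

For blind admissible implementations of DMulti-MADS on smooth unconstrained problems with $n\ge m$, the best worst-case rate for the stationarity of the whole list at the iterations $T_\ell$ is $(\log N)^{-1/(m-1)+o(1)}$. A single nearly stationary point is obtained at a polynomial rate. Passing from one point to the whole list can therefore cost exponentially many evaluations, whatever the poll directions. One additional trial point, computed from values that would otherwise be discarded, removes this cost.

The problems constructed are nonconvex and depend on the implementation, so they do not predict performance on the usual benchmarks. The analysis covers neither the granular mesh used in the experiments of [4] nor the relaxed selection rule with $w^+>0$ described in [5]. It also remains open whether OrthoMADS or independent random polls attain the optimal exponent without the modification of Section 6.1.
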